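# A Short Convergence Proof for an Inexact Gradient Method in Smooth Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Macedo and Bueno proved that the gradients generated by an inexact gradient method tend to zero when the objective is $L$-smooth and has a minimizer. They consider constant and variable step sizes in a compact subset of $(0,1/L)$, with quadratically summable errors, and diminishing step sizes, with summable errors. This note proves all three cases at once from two one-step inequalities. The first shows that a certain series converges. The second shows that the terms of that series bound the increments of the squared gradient norm. The gradient norm therefore has a limit, and the usual analysis of its oscillations is unnecessary. The proof requires only an $L$-smooth objective that is bounded below, step sizes with $\sum t_k=\infty$ and $\limsup Lt_k<1$, and error tolerances with $\sum t_k\delta_k^2<\infty$. The inexact gradients also tend to zero if $\delta_k\to0$.

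**KEYWORDS.** Inexact Gradient Method. Smooth Nonconvex Optimization. Elementary Convergence Proof.

**Paper topics** (Nonlinear Optimization, Continuous Optimization)

**RESUMO**

Esta nota demonstra, a partir de duas desigualdades, os três teoremas de convergência de Macedo e Bueno para o método do gradiente inexato. Se a função objetivo é $L$-suave e limitada inferiormente, os passos satisfazem $\sum t_k=\infty$ e $\limsup Lt_k<1$, e as tolerâncias satisfazem $\sum t_k\delta_k^2<\infty$, então os gradientes exatos tendem a zero. O mesmo vale para os gradientes inexatos se, além disso, $\delta_k\to0$. O argumento dispensa a análise das oscilações da norma do gradiente.

**PALAVRAS CHAVE.** Método do Gradiente Inexato. Otimização Suave Não Convexa. Prova Elementar de Convergência.

## 1. Introduction

Gradients obtained from finite differences, simulations, or truncated iterative solvers carry errors. A basic question is whether the gradient method still drives the true gradient to zero when it uses step sizes $t_k$ and the errors have norm at most $\delta_k$. For a smooth objective $F$, a descent estimate typically gives $\sum t_k\|\nabla F(\mathbf z_k)\|^2<\infty$. This settles the question if the step sizes stay away from zero. If they diminish, it shows only that a subsequence of the gradients vanishes, and the main work is to pass to the whole sequence.

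Bertsekas and Tsitsiklis [2000] make this passage by contradiction, estimating the cost of each excursion of the gradient norm between two thresholds. Macedo and Bueno [2025a], whose theorem is the subject of this note, also divide the iterations into stretches of large and small gradients. They retain this device in later work [Macedo and Bueno, 2025b, 2026]. Other authors isolate the passage in an auxiliary result on sequences, as in Alber et al. [1998] and Orabona [2020]. The closest result of this kind is due to Khanh et al. [2024, Theorem 3.3], who treat $t_k\downarrow0$ under the main error condition $\sum t_k\delta_k<\infty$. Their proof rests on a separate lemma on three sequences, which Zhou et al. [2024] reuse on manifolds.

A different idea is to prove that the squared gradient norm converges. Bottou [1998] and Bottou et al. [2018, Corollary 4.12] do this for stochastic gradients by expanding $\|\nabla F\|^2$, and theirs is the closest earlier argument. It requires additional regularity: the latter work assumes that $F$ is twice differentiable and that $\|\nabla F\|^2$ has a Lipschitz derivative. Neither property follows from $L$-smoothness. In continuous time, the same idea underlies the fact that a function tends to zero if both it and its derivative are square integrable [Desoer and Vidyasagar, 2009; see also Sun, 2023, Lemma 4].

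Two further ingredients are borrowed. Expanding the squared error inside the descent estimate is standard for biased gradients [Ajalloeian and Stich, 2020; Li et al., 2021]. The convergence of a non-negative sequence with summable upward increments is an elementary deterministic case of Robbins and Siegmund [1971].

The contribution of this note is the observation that, for the inexact gradient method, the squared-norm argument needs no additional regularity. Squaring the Lipschitz inequality produces precisely the quantity that the descent estimate shows to be summable. This gives one self-contained proof of Theorems 4.1, 4.2, and 4.4 of Macedo and Bueno [2025a], without thresholds, subsequences, a partition of the iterations, or a distinction between step size rules. Section 2 recalls the quadratic upper bound, Section 3 derives the two inequalities, and Section 4 proves convergence. Section 5 illustrates the hypotheses, and Section 6 concludes.

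## 2. Mathematical Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm. Only one standard fact about smooth functions is needed.

**Definition (Smoothness).** Let $L>0$. A differentiable function $F:\mathbb R^m\to\mathbb R$ is *$L$-smooth* if $\|\nabla F(\mathbf x)-\nabla F(\mathbf y)\|\le L\|\mathbf x-\mathbf y\|$ for all $\mathbf x,\mathbf y\in\mathbb R^m$.

Nothing is lost by excluding $L=0$, since an affine function that is bounded below is constant.

**Lemma 2.1 (Quadratic Upper Bound).** *If $F$ is $L$-smooth, then*

$$F(\mathbf z+\mathbf d)\le F(\mathbf z)+\nabla F(\mathbf z)^T\mathbf d+\frac L2\|\mathbf d\|^2,\qquad\forall\,\mathbf z,\mathbf d\in\mathbb R^m.\tag{1}$$

*Proof.* The difference $F(\mathbf z+\mathbf d)-F(\mathbf z)-\nabla F(\mathbf z)^T\mathbf d$ equals $\int_0^1[\nabla F(\mathbf z+s\mathbf d)-\nabla F(\mathbf z)]^T\mathbf d\,ds$, and the integrand is at most $Ls\|\mathbf d\|^2$. □

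## 3. Inexact Gradient Method (IGM)

Let $(t_k)_{k\in\mathbb N_0}$ and $(\delta_k)_{k\in\mathbb N_0}$ be non-negative sequences. Starting from $\mathbf z_0\in\mathbb R^m$, the IGM computes

$$\mathbf z_{k+1}=\mathbf z_k-t_k\mathbf g_k,\qquad\text{where}\quad\|\mathbf g_k-\nabla F(\mathbf z_k)\|\le\delta_k.\tag{2}$$

The vector $\mathbf g_k$ is the inexact gradient. Define

$$\mathbf v_k=\nabla F(\mathbf z_k),\qquad w_k=t_k\left(\|\mathbf v_k\|^2+\|\mathbf g_k\|^2\right).$$

The next lemma shows that $w_k$ controls both the decrease of the objective and the growth of the squared gradient norm.

**Lemma 3.1 (One-Step Estimates).** *If $F$ is $L$-smooth and (2) holds, then, for every $k\in\mathbb N_0$,*

$$2F(\mathbf z_{k+1})\le 2F(\mathbf z_k)-(1-Lt_k)\,w_k+t_k\delta_k^2,\tag{3}$$

$$\|\mathbf v_{k+1}\|^2\le\|\mathbf v_k\|^2+L(1+Lt_k)\,w_k.\tag{4}$$

*Proof.* Expanding $t_k\|\mathbf g_k-\mathbf v_k\|^2\le t_k\delta_k^2$ gives $-2t_k\mathbf v_k^T\mathbf g_k\le t_k\delta_k^2-w_k$. Since $t_k\|\mathbf g_k\|^2\le w_k$, inequality (1) yields

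$$2F(\mathbf z_{k+1})-2F(\mathbf z_k)\le-2t_k\mathbf v_k^T\mathbf g_k+Lt_k^2\|\mathbf g_k\|^2\le t_k\delta_k^2-w_k+Lt_kw_k.$$

Since also $2t_k\|\mathbf v_k\|\|\mathbf g_k\|\le w_k$, the Lipschitz continuity of $\nabla F$ yields

$$\|\mathbf v_{k+1}\|^2\le\left(\|\mathbf v_k\|+Lt_k\|\mathbf g_k\|\right)^2\le\|\mathbf v_k\|^2+Lw_k+L^2t_kw_k.\qquad\square$$

## 4. Convergence Analysis

This section proves one theorem for general step sizes and then checks its hypotheses for the three step size rules.

### 4.1. General Step Size

**Theorem 4.1 (Convergence of the IGM).** *Let $F:\mathbb R^m\to\mathbb R$ be $L$-smooth and bounded below, and let (2) hold with*

$$\limsup_{k\to\infty}Lt_k<1,\qquad\sum_{k=0}^\infty t_k=\infty,\qquad\sum_{k=0}^\infty t_k\delta_k^2<\infty.\tag{5}$$

*Then $\nabla F(\mathbf z_k)\to\mathbf 0$, and every limit point of $(\mathbf z_k)$ is stationary. If also $\delta_k\to0$, then $\mathbf g_k\to\mathbf 0$.*

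*Proof.* After discarding finitely many iterations, one may assume that $1-Lt_k\ge c$ for all $k$ and some $c>0$. Summing (3) gives

$$c\sum_{k=0}^\infty w_k\le2\left(F(\mathbf z_0)-\inf F\right)+\sum_{k=0}^\infty t_k\delta_k^2<\infty.\tag{6}$$

By (4), the non-negative sequence

$$\|\mathbf v_k\|^2+2L\sum_{j=k}^\infty w_j\tag{7}$$

is non-increasing, so it has a limit $\ell\ge0$. The tail sum tends to zero, hence $\|\mathbf v_k\|^2\to\ell$. Since $\sum t_k\|\mathbf v_k\|^2\le\sum w_k<\infty$ while $\sum t_k=\infty$, it follows that $\ell=0$.

The remaining claims follow from the continuity of $\nabla F$ and from $\|\mathbf g_k\|\le\|\mathbf v_k\|+\delta_k$. □

### 4.2. Constant, Variable, and Diminishing Step Sizes

Macedo and Bueno [2025a] assume that $F$ attains its minimum, so it is bounded below. They state their step size bounds in terms of $L'=2L$.

**Corollary 4.2 (Convergence for the Three Step Size Rules).** *Let $F$ be $L$-smooth and bounded below, and let (2) hold with $\sum\delta_k^2<\infty$. Suppose that the step sizes follow one of these rules:*

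* *(a) Constant: $t_k\equiv t\in(0,2/L')$.*
* *(b) Variable: $t_k\in[\bar t,(2-\gamma)/L']$, where $\bar t>0$ and $0<\gamma\le2-\bar tL'$.*
* *(c) Diminishing: $t_k\to0$ and $\sum t_k=\infty$.*

*Then $\nabla F(\mathbf z_k)\to\mathbf 0$, $\mathbf g_k\to\mathbf 0$, and every limit point of $(\mathbf z_k)$ is stationary.*

*Proof.* In the three cases, $\limsup Lt_k$ is at most $Lt$, $1-\gamma/2$, and $0$, respectively, and each of these numbers is less than $1$. In every case $\sum t_k=\infty$. Moreover, $(t_k)$ is bounded, so $\sum t_k\delta_k^2<\infty$. Since $\delta_k\to0$, all conclusions of Theorem 4.1 hold. □

Parts (a) and (b) give Theorems 4.1 and 4.2 of Macedo and Bueno [2025a]. Part (c) contains their Theorem 4.4, because its hypotheses $\sum t_k^2<\infty$ and $\sum\delta_k<\infty$ imply $t_k\to0$ and $\sum\delta_k^2<\infty$. This completes the proof of their result.

**Remark (Longer Steps).** Theorem 4.1 remains true with $\limsup Lt_k<2$. Indeed, suppose that $Lt_k\le2-2c$ with $c>0$. From (1) and $\mathbf v_k^T\mathbf g_k\ge\|\mathbf g_k\|^2-\delta_k\|\mathbf g_k\|$, one obtains

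$$F(\mathbf z_{k+1})-F(\mathbf z_k)\le-ct_k\|\mathbf g_k\|^2+t_k\delta_k\|\mathbf g_k\|\le-\frac c2t_k\|\mathbf g_k\|^2+\frac{t_k\delta_k^2}{2c}.$$

Thus $\sum t_k\|\mathbf g_k\|^2<\infty$. As $w_k\le3t_k\|\mathbf g_k\|^2+2t_k\delta_k^2$, the series $\sum w_k$ converges. The proof then ends as before, with $3L$ in place of $2L$ in (7).

## 5. Analytical Example

An exactly solvable problem illustrates the hypotheses. Let $F(z)=z^2/2$ on $\mathbb R$, so that $L=1$, and take $z_0=0$, $t_k=1/(k+2)$, and $g_k=z_k-\delta_k$. Then (2) becomes $(k+2)z_{k+1}=(k+1)z_k+\delta_k$, and therefore

$$F'(z_k)=z_k=\frac1{k+1}\sum_{j=0}^{k-1}\delta_j.$$

For $\delta_k=1/\ln(k+2)$, condition (5) holds and both gradients tend to zero, although $\sum\delta_k^2$ and $\sum t_k\delta_k$ diverge. Theorem 4.1 thus covers tolerances that the conditions of Macedo and Bueno [2025a] and Khanh et al. [2024] exclude.

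If instead $\delta_k=1$ when $k$ is a perfect square and $\delta_k=0$ otherwise, then (5) holds and $z_k\to0$, but $g_k\to-1$ along the squares. Hence the assumption $\delta_k\to0$ cannot be omitted from the claim about the inexact gradients.

Finally, exact gradients with $t_k\equiv2$ and $z_0=1$ give $z_k=(-1)^k$. The strict inequality in the remark is therefore needed.

## 6. Conclusions and Future Research

The three convergence theorems of Macedo and Bueno [2025a] follow from the two estimates of Lemma 3.1, one telescoping sum, and one monotone sequence. The longest part of their analysis, the oscillation argument of their Lemma 4.3, is replaced by inequality (4), with no regularity beyond $L$-smoothness. The argument relies on $\sum t_k\delta_k^2<\infty$, so it does not cover persistent zero-mean noise. Whether that case admits an equally short proof under $L$-smoothness alone is not addressed here.
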